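# TWO-ANCHOR LOT: EXACT WASSERSTEIN GEOMETRY FROM PATHS THROUGH ONE SMOOTH AND ONE ROUGH REFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized optimal transport (LOT) gives a flat chart of Wasserstein space for each reference measure, or anchor. Existing multi-anchor guarantees recover the Wasserstein distance by letting the anchors cover the data. We show that coverage is unnecessary for the intrinsic distance, in which a path may switch between charts. In every dimension $d\ge2$, two absolutely continuous anchors give an intrinsic distance exactly equal to $W_2$ for all measures with finite second moment. One anchor is uniform on a ball. The other has a rough bounded density whose reciprocal is $p$-integrable for every $p<1$. This threshold is sharp: if every density in a finite bank has a locally integrable reciprocal on an open set of full mass, then the intrinsic distance is not even bi-Lipschitz to $W_2$. For measures on the unit cube, the uniform measures on a ball and on a thin box achieve additive error $\varepsilon$ with $O(\varepsilon^{-2})$ chart switches. Among uniform measures on convex bodies, eccentricity polynomial in $1/\varepsilon$ is necessary and sufficient for this accuracy in fixed dimension, however many anchors are used.

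## 1 INTRODUCTION

LOT represents a distribution by its optimal map from a fixed reference (Wang et al., 2013). The resulting Hilbert distance dominates $W_2$, but is only Hölder continuous with respect to it (Gigli, 2011; Delalande & Mérigot, 2023). For a uniform reference on a convex body and targets in a fixed compact set, a recent preprint identifies the sharp exponent as $1/3$ (OpenAI, 2026). For $d\ge3$, no Hilbert representation of Wasserstein space is bi-Lipschitz (Andoni et al., 2018). This also rules out concatenating several references (Khurana et al., 2023).

Multi-anchor LOT (Anonymous, 2027) avoids a single representation. It weights the quadratic forms of several charts and integrates the result along paths. That intrinsic distance converges to $W_2$ on finite-dimensional submanifolds that are compatible with the LOT logarithm, provided the covering radius of the anchors tends to zero. A companion bound for a two-point rule needs no manifold, but still needs coverage. Covering all measures on a cube at resolution $\varepsilon$ takes a number of anchors exponential in a power of $1/\varepsilon$ (Kloeckner, 2012).

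This leaves a basic question: how many local transport charts does it take to determine the global Wasserstein geometry? We prove that the answer is two, on the whole space and with no error. The decisive property is the fine structure of the anchors, rather than their proximity to the data.

The closest earlier constructions differ in what they combine. Hamm et al. (2023) recover a Wasserstein submanifold from shortest paths whose edges carry exact transport distances. Taking the best reference for each pair appears in work on graph comparison (*Linear graph optimal transport*, 2026) and, for references on lines, in Mahey et al. (2023). We take shortest paths whose edges carry only chart distances. Our proof uses Alberti's (1991) approximation of vector fields by gradients and a stability inequality of Manole et al. (2024). It adds oscillations at successively finer scales, in the spirit of Nash (1954).

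**Contributions.**

1. **Exact recovery.** Two absolutely continuous anchors, one with a rough density, give $W_2$ exactly as their intrinsic distance on $\mathcal P_2(\mathbb R^d)$. One anchor never does when $d\ge2$.
2. **A sharp regularity threshold.** A locally integrable reciprocal density, for every anchor of a finite bank, forces unbounded distortion. Integrability of all powers below one does not.
3. **Finite accuracy.** On the unit cube, a ball and a thin box give additive error $\varepsilon$ with $O(\varepsilon^{-2})$ links. Any bank of uniform measures on convex bodies of eccentricity at most $\kappa$ has error at least $c(d\kappa)^{-3}$.

Section 2 defines the intrinsic distance. Section 3 treats exact recovery and Section 4 treats finite accuracy. The appendices contain the proofs.

## 2 OPTIMAL TRANSPORT AND ITS LINEARIZATION

### 2.1 Transport Charts

Throughout, $d\ge2$, $B$ is the closed unit ball, $Q=[0,1]^d$, and $\rho_\circ$ is the uniform measure on $B$. An *anchor* is an absolutely continuous measure $\rho\in\mathcal P_2(\mathbb R^d)$. For each $\mu\in\mathcal P_2(\mathbb R^d)$ there is a unique optimal map $T_\rho^\mu$ from $\rho$ to $\mu$. It is the only gradient of a convex function that pushes $\rho$ to $\mu$ (Brenier, 1991). The chart distance is

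$$L_\rho(\mu,\nu)=\|T_\rho^\mu-T_\rho^\nu\|_{L^2(\rho)}\ \ge\ W_2(\mu,\nu). \tag{1}$$

The image of each chart is a convex subset of a Hilbert space.

### 2.2 The Intrinsic Distance of an Anchor Bank

For a nonempty bank $\mathcal R$ of anchors, define

$$d_{\mathcal R}(\mu,\nu)=\inf\sum_{j=1}^{H}L_{\rho_j}(\sigma_{j-1},\sigma_j). \tag{2}$$

The infimum runs over finite chains $\mu=\sigma_0,\dots,\sigma_H=\nu$ in $\mathcal P_2(\mathbb R^d)$ and choices $\rho_j\in\mathcal R$. Each term is a *link*. Thus $d_{\mathcal R}$ is the largest metric dominated by every chart distance, and $d_{\mathcal R}\ge W_2$.

This is the best distance obtainable by weighting the charts. Given a finite bank and continuous weights $\alpha_k(\mu)\ge0$ summing to one, assign to a path $\gamma$ the length

$$\int\Big(\sum_k\alpha_k(\gamma_t)\,\big\|\tfrac{\mathrm d}{\mathrm dt}T_{\rho_k}^{\gamma_t}\big\|_{L^2(\rho_k)}^2\Big)^{1/2}\mathrm dt, \tag{3}$$

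as in Equations (7)–(8) of Anonymous (2027). We allow finite concatenations of arcs. On each arc, a chart whose weight vanishes identically is omitted, and the arc must be absolutely continuous in every other chart. Write $d_\alpha$ for the infimal length.

**Proposition 1** (Weights and chains). *Every choice of weights satisfies $d_\alpha\ge d_{\mathcal R}$. For two anchors and any $\varepsilon>0$, there are smooth weights, depending only on the mean of the measure, such that $d_\alpha\le d_{\mathcal R}+\varepsilon$ on $\mathcal P(Q)\times\mathcal P(Q)$.*

Our lower bounds therefore apply to all such weights, including softmax weights. Our upper bounds use chains, or the weights of Proposition 1. Appendix C gives the proof.

## 3 EXACT RECOVERY FROM TWO ANCHORS

### 3.1 The Recovery Theorem

With one anchor, $d_{\mathcal R}=L_\rho$ is a Hilbert distance. It cannot equal $W_2$, by the four-measure example in Appendix A.5 of Anonymous (2027). One further anchor is enough.

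**Theorem 1** (Two-anchor recovery). *For every $\varepsilon>0$ there is a measurable function $a:B\to[0,1]$, equal to $1$ outside a set of volume at most $\varepsilon$, with*

$$\int_Ba^{-p}\,\mathrm dx<\infty\qquad\text{for every }p<1,$$

*such that the anchor $\rho_\star$ with density proportional to $a$ satisfies*

$$d_{\{\rho_\circ,\rho_\star\}}(\mu,\nu)=W_2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal P_2(\mathbb R^d). \tag{4}$$

*Moreover, Equation (4) holds for a dense $G_\delta$ set of second anchors in the space of probability densities on $B$ with the $L^1$ distance.*

The two anchors can be arbitrarily close in total variation. The targets may be atomic, singular or unbounded, and need not lie near either anchor. An equivalent statement is that a function on Wasserstein space is $1$-Lipschitz exactly when it is $1$-Lipschitz in these two flat charts.

The theorem also yields recovery by shortest paths on a sample, as in Isomap (Tenenbaum et al., 2000).

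**Corollary 1** (Two transports per measure). *Let $\mu_1,\mu_2,\dots$ be dense in $\mathcal P_2(\mathbb R^d)$. Give the complete graph on the first $n$ measures the edge lengths $\min\{L_{\rho_\circ},L_{\rho_\star}\}$, which require $2n$ transport maps. For fixed $i,j$, the shortest-path distance from $\mu_i$ to $\mu_j$ decreases to $W_2(\mu_i,\mu_j)$ as $n\to\infty$.*

### 3.2 Why Two Charts Are Enough

Suppose a target $\mu$ moves with velocity $v$. In the chart of $\rho$, the ideal increment is $v\circ T_\rho^\mu$. Actual increments must be gradients, and this constraint produces the linearization error.

We weaken the constraint by cutting thin, low-density cracks into the second anchor. A potential can change rapidly across a crack at little cost, so every slowly varying field becomes close to a gradient. The cracked chart can then follow the velocity $v$ for a very short time $h$, with error $he$ for a small number $e$.

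The smooth chart removes this error after each step. Its cost is at most $\Lambda he$ to first order, where $\Lambda$ depends on the path but not on the cracks. The total overhead is $O(e)$, however many steps are needed. Superimposing cracks at infinitely many scales handles every pair of targets. Appendix A gives the proof.

### 3.3 The Regularity Threshold

Call an anchor with density $f$ *tame* if there is an open set $U$ with $\rho(U)=1$ and $1/f\in L^1_{\rm loc}(U)$. This is the usual condition in the theory of weighted Sobolev spaces (Kufner & Opic, 1984). It includes all continuous densities and all uniform measures on bounded open sets.

**Theorem 2** (Tame banks have unbounded distortion). *For every finite bank of tame anchors,*

$$\sup_{\mu\ne\nu\in\mathcal P(Q)}\frac{d_{\mathcal R}(\mu,\nu)}{W_2(\mu,\nu)}=\infty .$$

In particular, $p<1$ cannot be replaced by $p=1$ in Theorem 1, even with any finite number of additional tame anchors. The obstruction is a straight segment developing small, rapid waves. In every tame chart this motion is nearly orthogonal to all gradients. Appendix B turns that observation into a bound for arbitrary chains.

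## 4 RECOVERY AT FINITE ACCURACY

### 4.1 A Ball and a Thin Box

Theorem 1 does not bound the number of links. At a prescribed accuracy, two elementary anchors give an explicit bound. Let $\rho_\delta$ be uniform on $[0,1]\times[0,\delta]^{d-1}$.

**Theorem 3** (Explicit recovery). *There is $c_d>0$ such that the following holds for $0<\varepsilon<1$ and $0<\delta\le c_d\,\varepsilon^{24d+30}$. Any $\mu,\nu\in\mathcal P(Q)$ are joined by a chain for $\{\rho_\circ,\rho_\delta\}$ with at most $105\,\varepsilon^{-2}$ links and total length at most $W_2(\mu,\nu)+\varepsilon$.*

The number of links is independent of the dimension. The thin box approximately sorts atoms by their first coordinate, as in the Knothe limit of Brenier maps (Carlier et al., 2010). It follows a motion almost exactly until that order changes, and the ball performs the reorderings. Rounding first coordinates confines the reorderings to $O(\varepsilon^{-2})$ times.

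### 4.2 More Anchors Cannot Replace Eccentricity

A convex body has *eccentricity at most $\kappa$* if it contains a ball of some radius $r$ and is contained in a ball of radius $\kappa r$.

**Theorem 4** (Eccentricity lower bound). *There is a universal $c>0$ with the following property. If $\mathcal R$ is any bank, finite or infinite, of uniform measures on convex bodies of eccentricity at most $\kappa$, then*

$$\sup_{\mu,\nu\in\mathcal P(Q)}\big(d_{\mathcal R}(\mu,\nu)-W_2(\mu,\nu)\big)\ge c\,(d\kappa)^{-3}.$$

Within this class and in fixed dimension, the least eccentricity needed for uniform error $\varepsilon$ thus lies between two powers of $1/\varepsilon$. The upper bound needs only two anchors.

## 5 CONCLUSION

Two LOT charts determine the Wasserstein distance exactly through shortest paths, provided one anchor is suitably rough. Tame finite banks cannot give a uniform multiplicative guarantee, although two tame anchors achieve any prescribed additive accuracy on a cube. These results concern what the charts determine. They do not give a fast algorithm for finding short chains or a convergence rate in Corollary 1, and the exponents in Section 4 are not claimed to be optimal.

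## A RECOVERY PROOFS

### A.1 Stability and Regularity

**Lemma 1** (Continuity). *Suppose that anchors $\rho_n$ converge to an anchor $\rho$, and that $\mu_n\to\mu$ and $\nu_n\to\nu$, all in $W_2$. Then*

$$(\mathrm{id},T_{\rho_n}^{\mu_n},T_{\rho_n}^{\nu_n})_\#\rho_n\longrightarrow(\mathrm{id},T_\rho^\mu,T_\rho^\nu)_\#\rho\quad\text{in }W_2 .$$

*In particular, $L_{\rho_n}(\mu_n,\nu_n)\to L_\rho(\mu,\nu)$.*

*Proof.* The laws are tight and their second moments converge. In any weak limit, the $(1,2)$ and $(1,3)$ marginals are optimal plans from $\rho$. Both are unique and induced by maps, which determines the limit. □

We use two consequences. First, $d_{\mathcal R}$ is continuous in the targets, because it is a metric dominated by one $L_\rho$. Second, a strict upper bound for $d_{\mathcal R}(\mu,\nu)$ survives small perturbations of the anchors, because a finite chain witnesses it.

We also use two published results.

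**(R) Global regularity** (Caffarelli, 1996; Urbas, 1997). Let $\rho$ and $\mu$ have smooth, strictly positive densities on closed balls. Then $T_\rho^\mu=\nabla\varphi$ is a $C^1$ diffeomorphism between the closed balls, and $cI\preceq D^2\varphi\preceq CI$ for some $c,C>0$. For fixed balls, the constants are uniform over densities bounded in $C^2$ and bounded away from zero.

**(H) Hölder stability** (Delalande & Mérigot, 2023). For measures supported in $[0,2]^d$, we have $L_{\rho_\circ}(\mu,\nu)\le C_dW_2(\mu,\nu)^{1/6}$.

The next inequality is due to Manole et al. (2024). Only one of its two targets needs to be regular.

**Lemma 2** (Returning to a smooth target). *In the setting of (R), let $B_R$ be the support of $\mu$. Then*

$$L_\rho(\mu,\sigma)\le\sqrt{C/c}\;W_2(\mu,\sigma)\qquad\text{for every }\sigma\in\mathcal P(B_R).$$

*Proof.* Put $T=T_\rho^\mu$ and $D(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y$. On $B_R$, the Hessian of the Legendre transform $\varphi^*$ lies between $I/C$ and $I/c$. Hence

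$$\frac{|y-T(x)|^2}{2C}\le D(x,y)\le\frac{|y-T(x)|^2}{2c}.$$

Take $X\sim\rho$ and $Y\sim\sigma$ with $(T(X),Y)$ optimally coupled. Optimality of $T_\rho^\sigma$ gives $\mathbb E\,D(X,T_\rho^\sigma(X))\le\mathbb E\,D(X,Y)$. Apply the lower bound on the left and the upper bound on the right. □

### A.2 Cracks Turn Vector Fields into Gradients

For $n\ge5$, let $E_n$ be the set of points having some coordinate within $n^{-2}$ of $n^{-1}\mathbb Z$. Define $E_n'$ in the same way with $2n^{-2}$. Put $\theta_n=1/(n\log n)$, and choose a smooth function $m_n:\mathbb R^d\to[\theta_n,1]$ equal to $\theta_n$ on $E_n$ and to $1$ outside $E_n'$. Then

$$|E_n'\cap B|\le \frac{C_d}{n},\qquad\int_B(m_n^{-p}-1)\,\mathrm dx\le \frac{C_d(n\log n)^p}{n}\longrightarrow0\quad(0\le p<1). \tag{5}$$

Fix a smooth, strictly positive function $f$ on $B$. Let $\rho$ and $\rho_n$ have densities proportional to $f$ and $fm_n$. Then $\rho_n\to\rho$ in total variation, and $\rho_n\le2\rho$ for large $n$.

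**Lemma 3** (Gradient approximation). *Let $(w_t)$ be a uniformly bounded, uniformly Lipschitz family of vector fields on $B$. There are functions $u_{n,t}\in C_c^\infty(\operatorname{int}B)$ such that*

$$\sup_t\|\nabla u_{n,t}-w_t\|_{L^2(\rho_n)}\to0 .$$

*For fixed $n$, they are bounded in $C^2$ and supported in a common compact subset of $\operatorname{int}B$.*

*Proof.* We use the construction of Alberti (1991). Consider the cells of the grid $n^{-1}\mathbb Z^d$ that lie in $\operatorname{int}B$. For the cell with center $z$, choose a cutoff $\chi_z$ supported in its interior, equal to $1$ on the part outside $E_n$, with $|\nabla\chi_z|\le Cn^2$. Set

$$u_{n,t}(x)=\sum_z\chi_z(x)\,w_t(z)\cdot(x-z).$$

In these cells, the error is $O(1/n)$ outside $E_n$. On $E_n$ it is $O(n)$, while $\rho_n(E_n)=O(\theta_n/n)$. The remaining part of $B$ has volume $O(1/n)$, and the error there is bounded. The squared norm is therefore $O(n^{-1}+n\theta_n)$, which tends to zero uniformly in $t$. □

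### A.3 Following a Path with Two Charts

**Proposition 2** (One scale of cracks). *For $\rho_n$ as above and compactly supported $\mu,\nu$,*

$$\limsup_{n\to\infty}d_{\{\rho_\circ,\rho_n\}}(\mu,\nu)\le W_2(\mu,\nu).$$

*Proof.* **Step 1: a smooth path.** Let $(X,Y)$ be an optimal coupling and put $X_t=(1-t)X+tY$. Choose a ball $B_R$ containing both supports in its interior, a mollifier $k$ of small support, and $s\in(0,1)$. On $B_R$ define

$$q_t(y)=(1-s)\,\mathbb E\,k(y-X_t)+\frac{s}{|B_R|},\qquad v_t(y)=\frac{(1-s)\,\mathbb E[(Y-X)\,k(y-X_t)]}{q_t(y)}.$$

The measures $\mu_t=q_t\,\mathrm dy$ have smooth positive densities on $B_R$. The fields $v_t$ are smooth and supported in a fixed compact subset of its interior. They satisfy $\partial_tq_t+\nabla\cdot(q_tv_t)=0$, and Cauchy–Schwarz gives

$$\|v_t\|_{L^2(\mu_t)}\le W_2(\mu,\nu).$$

By Lemma 1, the quantity $L_{\rho_\circ}(\mu,\mu_0)+L_{\rho_\circ}(\mu_1,\nu)$ tends to zero as $s$ and the support of $k$ shrink. It does not depend on $n$. It therefore suffices to fix this path and prove

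$$\limsup_nd_{\{\rho_\circ,\rho_n\}}(\mu_0,\mu_1)\le W_2(\mu,\nu).$$

By (R) and Lemma 2 there is a constant $\Lambda$, independent of $t$ and $n$, such that

$$L_{\rho_\circ}(\sigma,\mu_t)\le\Lambda W_2(\sigma,\mu_t)\qquad\text{for all }\sigma\in\mathcal P(B_R). \tag{6}$$

**Step 2: approximating the velocity.** Write $T_t=T_\rho^{\mu_t}$ and $T_{n,t}=T_{\rho_n}^{\mu_t}$. By (R), the fields $w_t=v_t\circ T_t$ are uniformly bounded and uniformly Lipschitz. Let $u_{n,t}$ be given by Lemma 3.

We claim that $\sup_t\|T_{n,t}-T_t\|_{L^2(\rho_n)}\to0$. By compactness of $[0,1]$, it suffices to consider subsequences with $t_n\to t$. Lemma 1 and continuity of $T_t$ give $\|T_{n,t_n}-T_t\|_{L^2(\rho_n)}\to0$. Lemma 1 and $\rho_n\le2\rho$ give $\|T_{t_n}-T_t\|_{L^2(\rho_n)}\to0$. This proves the claim. Since the $v_t$ are uniformly Lipschitz,

$$e_n:=\sup_t\|\nabla u_{n,t}-v_t\circ T_{n,t}\|_{L^2(\rho_n)}\longrightarrow0. \tag{7}$$

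**Step 3: alternating the charts.** Fix $n$. By (R), $T_{n,t}=\nabla\varphi_{n,t}$ with $D^2\varphi_{n,t}\succeq c_nI$ for some $c_n>0$ and all $t$. Thus $\varphi_{n,t}+hu_{n,t}$ is convex for all sufficiently small $h>0$, uniformly in $t$.

Its gradient also takes values in $B_R$ for small $h$. Indeed, $T_{n,t}^{-1}$ is $c_n^{-1}$-Lipschitz and maps boundary to boundary. The image of the common support of the $u_{n,t}$ therefore stays a fixed distance from $\partial B_R$.

Define $\sigma_t=(T_{n,t}+h\nabla u_{n,t})_\#\rho_n$. By Brenier's theorem, the map in parentheses is $T_{\rho_n}^{\sigma_t}$. Consequently

$$L_{\rho_n}(\mu_t,\sigma_t)=h\|\nabla u_{n,t}\|_{L^2(\rho_n)}\le h\big(W_2(\mu,\nu)+e_n\big). \tag{8}$$

The flow of $v$ from time $t$ to time $t+h$ pushes $\mu_t$ to $\mu_{t+h}$, and equals $\mathrm{id}+hv_t+O(h^2)$ uniformly. Composing it with $T_{n,t}$ and using Equation (7) gives $W_2(\sigma_t,\mu_{t+h})\le he_n+O(h^2)$. By Equation (6),

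$$L_{\rho_\circ}(\sigma_t,\mu_{t+h})\le\Lambda he_n+O(h^2). \tag{9}$$

Take $h=1/J$, sum Equations (8) and (9) over $t=0,h,\dots,1-h$, and let $J\to\infty$. We obtain

$$d_{\{\rho_\circ,\rho_n\}}(\mu_0,\mu_1)\le W_2(\mu,\nu)+(1+\Lambda)e_n .$$

Now let $n\to\infty$. □

### A.4 Proof of Theorem 1 and Corollary 1

Assume without loss of generality that $\varepsilon<|B|$. Fix a countable dense set of compactly supported measures. List its pairs as $(\mu^j,\nu^j)_{j\ge1}$, with each pair occurring infinitely often. It suffices to find an anchor $\rho_\star$ such that

$$d_{\{\rho_\circ,\rho_\star\}}(\mu^j,\nu^j)<W_2(\mu^j,\nu^j)+1/j\qquad\text{for every }j. \tag{10}$$

Equality then holds on the dense set, and everywhere by continuity.

For each $j$, the probability densities on $B$ satisfying Equation (10) form an open set in $L^1$, by Lemma 1. This set is dense, by Proposition 2 and the density of smooth positive functions. Baire's theorem proves the last assertion of Theorem 1.

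For the first assertion, start with $a_0=1$ and construct $a_j=a_{j-1}m_{n_j}$ together with numbers $r_j>0$. Put $p_j=1-1/j$. By Proposition 2 and Equation (5), we can choose $n_j$ so large that:

1. the anchor proportional to $a_j$ satisfies the $j$-th inequality in Equation (10);
2. $|E_{n_j}'\cap B|\le2^{-j}\min\{\varepsilon,r_1,\dots,r_{j-1}\}$;
3. $\int_B(a_j^{-p_j}-a_{j-1}^{-p_j})\,\mathrm dx\le2^{-j}$.

By openness, choose $r_j$ so that the first property persists for every function $B\to[0,1]$ differing from $a_j$ on a set of volume at most $r_j$.

Let $a$ be the decreasing limit of the $a_j$. By the second property, $a$ differs from $1$ on volume at most $\varepsilon$, and from $a_j$ on volume at most $r_j$. Hence Equation (10) holds for every $j$.

Finally, $a_j^{-p}-a_{j-1}^{-p}=a_{j-1}^{-p}(m_{n_j}^{-p}-1)$ is nondecreasing in $p\ge0$. For fixed $p\in[0,1)$, its integral is therefore at most $2^{-j}$ for all large $j$. Monotone convergence gives $\int_Ba^{-p}\,\mathrm dx<\infty$. For $p<0$ this is immediate from $a\le1$. □

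For Corollary 1, every graph path has length at least $W_2$. Conversely, take a nearly optimal chain and replace its interior nodes by nearby members of the dense sequence. By Lemma 1, its length changes arbitrarily little. □

### A.5 Proof of Theorem 3

Superscripts on vectors denote coordinates. Constants $C_d$ depend only on $d$.

**Lemma 4** (A thin box sorts). *Let $\mu=\sum_{i=1}^Np_i\delta_{y_i}$ be supported in $[0,2]^d$, with $y_{i+1}^1-y_i^1\ge s>0$. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $p_i$, and set $S(x)=y_i$ for $x^1\in I_i$. Then*

$$\|T_{\rho_\delta}^\mu-S\|_{L^2(\rho_\delta)}\le C_d(N\delta/s)^{1/4}.$$

*Proof.* Put $T=T_{\rho_\delta}^\mu$. Optimality gives $\int x\cdot(T-S)\,\mathrm d\rho_\delta\ge0$, so

$$\int x^1(S^1-T^1)\,\mathrm d\rho_\delta\le2d\delta .$$

For $j<N$, the sets $A_j=\{S^1>y_j^1\}$ and $A_j'=\{T^1>y_j^1\}$ have equal mass. Write $e_j=\rho_\delta(A_j\setminus A_j')$ and $A_j=\{x^1>b_j\}$. Since $x^1$ is uniform,

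$$\int x^1(\mathbf 1_{A_j}-\mathbf 1_{A_j'})\,\mathrm d\rho_\delta=\int_{A_j\triangle A_j'}|x^1-b_j|\,\mathrm d\rho_\delta\ge e_j^2 .$$

Also $S^1-T^1=\sum_j(y_{j+1}^1-y_j^1)(\mathbf 1_{A_j}-\mathbf 1_{A_j'})$. Therefore $s\sum_je_j^2\le2d\delta$, and

$$\rho_\delta(T\ne S)\le2\sum_je_j\le2\sqrt{2dN\delta/s}.$$

Both maps are bounded, which proves the lemma. □

Fix integers $m$ and $M$. Take an optimal coupling of $\mu$ and $\nu$, and round both vectors down to the grid $M^{-1}\mathbb Z^d$. The resulting pair $(X,Y)$ takes at most $N=(M+1)^{2d}$ values, which we call particles. It satisfies $\|X-Y\|_{L^2}\le W_2(\mu,\nu)+\sqrt d/M$.

Obtain $\hat X,\hat Y$ by further rounding the first coordinates down to $m^{-1}\mathbb Z$. Put $Z_t=(1-t)\hat X+t\hat Y$. Two particles can reverse the order of their first coordinates only at a time $i/(i+i')$ with $1\le i,i'\le m$. List these times as $t_1<\dots<t_\ell$, so that $\ell\le m^2$, and consider the sequence

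$$X,\ Z_0,\ Z_{t_1},\ \dots,\ Z_{t_\ell},\ Z_1,\ Y .$$

It has $J\le m^2+3$ steps, and its total $L^2$ length is at most $W_2(\mu,\nu)+\sqrt d/M+3/m$.

In each step $(U,V)$, the particles can be numbered so that both $U^1$ and $V^1$ are nondecreasing. Add $is\,e_1$ to both positions of particle $i$, where $0<s\le1/N$. Lemma 4 then bounds the $L_{\rho_\delta}$ distance between the two perturbed laws by

$$\|U-V\|_{L^2}+C_d(N\delta/s)^{1/4}.$$

Join successive perturbed steps by links in the chart $\rho_\circ$. Their endpoints are within Wasserstein distance $Ns$. Use two further such links to reach $\mu$ and $\nu$. By (H), the chain has at most $2J+1$ links and length at most

$$W_2(\mu,\nu)+\frac3m+C_dM^{-1/6}+C_dJ\Big[(Ns)^{1/6}+(N\delta/s)^{1/4}\Big].$$

Take $m=\lceil6/\varepsilon\rceil$, so that $3/m\le\varepsilon/2$ and $2J+1\le105\,\varepsilon^{-2}$. Take $M$ to be a sufficiently large multiple of $\varepsilon^{-6}$, and $Ns$ a sufficiently small multiple of $\varepsilon^{18}$. The last term is then small enough when $\delta\le c_d'\,\varepsilon^{30}N^{-2}$. Since $N\le C_d\varepsilon^{-12d}$, the theorem follows. □

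## B LOWER BOUNDS FOR ARBITRARY CHAINS

### B.1 A Functional That Is Small in Every Chart

Let $\mu_*$ be uniform on the segment $[0,1]e_1$. For an anchor $\rho$, let $m$ and $F$ be the density and distribution function of its first marginal. Then $T_*:=T_\rho^{\mu_*}=F(x^1)e_1$.

For an integer $\lambda\ge1$, put $w=\cos(2\pi\lambda F(x^1))\,e_2$. Let $b_\rho(\lambda)$ be the norm of the orthogonal projection of $w$ onto the closed span, in $L^2(\rho;\mathbb R^d)$, of all differences of optimal maps from $\rho$.

**Lemma 5** (The wavy segment). *Let $0<\beta\le1/8$ and $0<r\le1$. Suppose that every $\rho\in\mathcal R$ satisfies $b_\rho(\lambda)\le\beta$ and*

$$W_2(\mu,\mu_*)\le r\ \Longrightarrow\ L_\rho(\mu,\mu_*)\le\frac{\beta}{2\pi\lambda}. \tag{11}$$

*Then some distinct $\mu,\nu\in\mathcal P(Q)$ satisfy $d_{\mathcal R}(\mu,\nu)\ge r$ and $W_2(\mu,\nu)\le3\beta r$.*

*Proof.* Put $\psi(y)=y^2\cos(2\pi\lambda y^1)$, where $y^2$ is the second coordinate, and let $\Psi(\mu)=\int\psi\,\mathrm d\mu$. For every map $T$, we have pointwise

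$$|\nabla\psi\circ T-w|\le2\pi\lambda|T-T_*| .$$

Let $\sigma,\sigma'$ lie within distance $r$ of $\mu_*$, and put $T_s=(1-s)T_\rho^\sigma+sT_\rho^{\sigma'}$. By Equation (11), $\|\nabla\psi\circ T_s-w\|_{L^2(\rho)}\le\beta$. Hence

$$|\Psi(\sigma')-\Psi(\sigma)|=\Big|\int_0^1\big\langle\nabla\psi\circ T_s,\;T_\rho^{\sigma'}-T_\rho^\sigma\big\rangle_{L^2(\rho)}\,\mathrm ds\Big|\le2\beta L_\rho(\sigma,\sigma'). \tag{12}$$

Set $t=4\beta r$. Let $\nu$ be the image of the uniform measure on $[0,1]$ under $z\mapsto ze_1+t\cos(2\pi\lambda z)e_2$. Then $W_2(\mu_*,\nu)\le t/\sqrt2\le3\beta r$ and $\Psi(\nu)-\Psi(\mu_*)=2\beta r$.

A chain from $\mu_*$ to $\nu$ of length less than $r$ would stay within Wasserstein distance $r$ of $\mu_*$. Summing Equation (12) would then force its length to be at least $r$. Thus $d_{\mathcal R}(\mu_*,\nu)\ge r$.

Translating both measures by $e_2/2$ places them in $\mathcal P(Q)$ and changes neither distance. □

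### B.2 Proof of Theorem 2

We show that $b_\rho(\lambda)\to0$ as $\lambda\to\infty$ for each tame anchor. Let $f$ and $U$ be as in the definition. Then $f>0$ almost everywhere on $U$, so $m>0$ almost everywhere on the projection of $U$. Define

$$S(z)=\int_0^z\cos(2\pi\lambda F(s))\,\mathbf 1_{\{m(s)>0\}}\,\mathrm ds .$$

The map $F$ pushes $m\,\mathrm ds$ to the uniform measure. It therefore pushes Lebesgue measure on any bounded part of $\{m>0\}$ to an absolutely continuous measure. By the Riemann–Lebesgue lemma, $S\to0$ pointwise as $\lambda\to\infty$. The convergence is locally uniform because $S$ is $1$-Lipschitz.

For $\chi\in C_c^\infty(U)$, regard $S$ as a function of $x^1$ and set

$$\xi=\frac1f\big(-\partial_2(\chi S)\,e_1+\partial_1(\chi S)\,e_2\big).$$

This field belongs to $L^2(\rho)$ because $1/f$ is locally integrable on $U$. Moreover, $f\xi$ is bounded, divergence-free and compactly supported in $U$. Brenier potentials are locally Lipschitz on $U$, so $\xi$ is orthogonal to every optimal map from $\rho$. It follows that

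$$b_\rho(\lambda)\le\|w-\xi\|_{L^2(\rho)}\le\Big(\int_U\frac{(f-\chi)^2}{f}\Big)^{1/2}+\sup_{\operatorname{supp}\chi}|S|\,\Big(\int_U\frac{|\nabla\chi|^2}{f}\Big)^{1/2}.$$

For fixed $\chi$, the second term tends to zero. The first term can be made arbitrarily small. Indeed, $\mathrm dx/f$ is a Radon measure on $U$, so $C_c^\infty(U)$ is dense in $L^2(U,\mathrm dx/f)$, and this space contains $f$.

Given $\beta\in(0,1/8]$, choose $\lambda$ with $b_\rho(\lambda)\le\beta$ for all anchors in the finite bank. Lemma 1 supplies $r$ satisfying Equation (11). Lemma 5 gives a pair with $d_{\mathcal R}/W_2\ge1/(3\beta)$, and $\beta$ is arbitrary. □

### B.3 Proof of Theorem 4

Translating or dilating an anchor does not change $L_\rho$. We may thus assume that $\rho$ is uniform on a convex body $\Omega\subset B$ containing a ball of radius $1/\kappa$.

The marginal density $m$ is unimodal by Brunn's theorem. The double cone over a section lies in $\Omega$, and the width of $\Omega$ is at least $2/\kappa$. Comparing volumes gives $m\le\Gamma:=d\kappa/2$.

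**The projection bound.** Put $\eta=10^{-3}$, $\eta'=\eta/(d\kappa)$ and $\lambda=\lceil10^7d\kappa\rceil$. Let $z_0$ be a mode of $m$, and define

$$S(z)=\int_{z_0}^z\cos(2\pi\lambda F)\,\mathbf 1_{\{m\ge\eta\}}\,\mathrm ds,\qquad\chi(x)=\min\Big\{1,\frac{\operatorname{dist}(x,\Omega^c)}{\eta'}\Big\}.$$

On either side of $z_0$, the function $1/m$ is monotone. Also $m\cos(2\pi\lambda F)$ has antiderivative $\sin(2\pi\lambda F)/(2\pi\lambda)$. The second mean value theorem gives $|S|\le1/(\pi\lambda\eta)$.

We have $\rho(m(x^1)<\eta)\le2\eta$. Contracting $\Omega$ by the factor $1-\kappa\eta'$ about the center of its inscribed ball shows that $\rho(\chi<1)\le d\kappa\eta'=\eta$.

The Lipschitz function $\chi S$ vanishes on $\partial\Omega$. The field $-\partial_2(\chi S)e_1+\partial_1(\chi S)e_2$ is therefore orthogonal to all gradients in $L^2(\Omega)$. Consequently

$$b_\rho(\lambda)\le\sqrt{3\eta}+\frac1{\pi\lambda\eta\eta'}<\frac18 .$$

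**The stability radius.** Let $W=W_2(\mu,\mu_*)\le1$ and $T=T_\rho^\mu$. The last $d-1$ coordinates of $T$ have joint $L^2$ norm at most $W$.

Glue $T_*$ to an optimal plan from $\mu_*$ to $\mu$. Optimality of $T$ and $|x|\le1$ give $\int x\cdot T\,\mathrm d\rho\ge\int x\cdot T_*\,\mathrm d\rho-W$. Thus

$$\int x^1(F-T^1)\,\mathrm d\rho\le2W .$$

Let $A$ be a convex function on $\mathbb R$ with $A'=F^{-1}$ on $[0,1]$, continued in $C^1$ fashion with $A''=1/\Gamma$ outside. It is $1/\Gamma$-strongly convex, and $|A'|\le1$ on $[0,1]$. An optimal plan from $\mu_*$ to $\mu$ gives

$$\int A(y^1)\,\mathrm d(\mu-\mu_*)\le W+\frac{W^2}{2\Gamma}\le2W .$$

Since $A'(F(x^1))=x^1$, strong convexity yields

$$\frac{\|T^1-F\|_{L^2(\rho)}^2}{2\Gamma}\le\int\big[A(T^1)-A(F)-x^1(T^1-F)\big]\,\mathrm d\rho\le4W .$$

Hence $L_\rho(\mu,\mu_*)^2\le9\Gamma W$. Equation (11) holds for the entire bank with $\beta=1/8$ and

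$$r=\frac1{9\Gamma(16\pi\lambda)^2}\ge c'(d\kappa)^{-3}.$$

Lemma 5 gives a pair with $d_{\mathcal R}-W_2\ge5r/8$. □

## C FROM CHAINS TO SPATIAL WEIGHTS

*Proof of Proposition 1.* On an admissible arc, $\gamma$ is absolutely continuous for $d_{\mathcal R}$. Its metric speed is at most the smallest speed among the retained charts, and hence at most the integrand in Equation (3). This proves $d_\alpha\ge d_{\mathcal R}$.

Now take two anchors $\rho_1,\rho_2$. By Lemma 1 and compactness of $\mathcal P(Q)^2$, there is $H$ such that every pair has a chain with at most $H$ links and length at most $d_{\mathcal R}+\varepsilon/2$. The means of all their nodes lie in one bounded set. Put $\eta=\varepsilon/(10H)$.

Choose finite $\eta$-nets $N_1,N_2$ for that set in general position. Segments with endpoints in $N_1$ then meet segments with endpoints in $N_2$ in finitely many points, none belonging to $N_1$. Choose a closed tube around the $N_2$-segments that avoids $N_1$ and meets each $N_1$-segment in finitely many intervals of total length at most $\eta$.

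Let $\alpha_2$ be a smooth function of the mean, with values in $[0,1]$, equal to $1$ on the $N_2$-segments and to $0$ outside the tube. Set $\alpha_1=1-\alpha_2$.

Translations have their Euclidean speed in both charts. Also, each squared chart distance is the sum of the squared distance between the means and the squared chart distance between the centered measures.

For a link using $\rho_k$, translate its two endpoints so that their means lie in $N_k$. These translations cost at most $2\eta$ and increase the length of the link by at most $2\eta$.

- If $k=2$, follow the straight segment in the second chart. Along it, $\alpha_2=1$.
- If $k=1$, follow the straight segment in the first chart, but pause the centered motion while the mean crosses the tube. Distribute the centered motion proportionally over the rest of the path. The paused portions are pure translations and add at most $\eta$.

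Each link thus becomes an admissible path with overhead at most $5\eta$. The total overhead is at most $5H\eta=\varepsilon/2$. □
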